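# Discovering Value-Preserving State Abstractions in Near-Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard value-preserving state abstractions are defined through the optimal value function, so building one appears to require solving the problem that it was meant to simplify. I show that the mere existence of a small abstraction makes planning fast. Consider any discounted MDP with $m$ nonzero transition probabilities. The first algorithm competes, to within a factor $1-\varepsilon$, with all $K$-state abstractions at once. Its running time is $m$ times a factor that is quasi-polynomial in $K$, $1/\varepsilon$ and the *logarithm* of the horizon. The second algorithm attains high accuracy. For each fixed $K$, it recovers a hidden $K$-state $Q^*$-irrelevance abstraction exactly, together with an optimal policy, in near-linear time. Neither algorithm is told the abstraction, and neither assumes anything about the dynamics. The first extends to zero-sum stochastic games and to learning from samples.

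## 1 Introduction

Picture a courier who works a large city. She can find herself in millions of situations, and hardly any two of them unfold alike. Her prospects, however, may come in only a dozen grades. If someone told her the grade of each situation, planning would be easy. But the grade of a situation is defined by the best plan that starts there. She seems to need the answer before she can simplify the question.

This circle is the standing objection to value-based abstraction. Abel [1] asks that an abstraction be cheap to create (D1), that it make decisions cheaper (D2), and that it preserve near-optimal behavior (D3). He observes that any two of these are easy to obtain. His approximate $Q^*$ abstractions meet D2 and D3, but they are built from an estimate of $Q^*$ or from tasks that have already been solved. The following question remains.

*If an MDP has a small value-preserving abstraction, can an agent that is never told the abstraction still profit from it?*

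The answer is yes. The size of the smallest such abstraction can replace the horizon in the cost of planning, with the cost of discovery included.

### 1.1 Contributions

**A universal abstraction.** Section 3 constructs one short list of values that depends on neither the transitions nor the rewards. Every $K$-state abstraction can be deformed to fit this list at almost no loss. Searching the list therefore competes with all $K$-state abstractions simultaneously (Theorem 3.1).

**Exact recovery.** Section 4 makes the dependence on accuracy polylogarithmic and returns at most $K$ abstract states, at the price of an exponential dependence on $K$ (Theorem 4.1). This recovers the coarsest $Q^*$-irrelevance abstraction (Corollary 4.1).

**Extensions.** Section 5 carries the first result to games, and gives a sample bound in which $K$ replaces the horizon.

## 2 Background

### 2.1 Markov Decision Processes

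Let $M=(\mathcal S,\mathcal A,R,T,\gamma)$ be a finite MDP with $n$ states and rewards $R(s,a)\in[0,1]$. Let $m$ be the number of nonzero transition probabilities, and let $H=1/(1-\gamma)$. Running times count arithmetic operations and comparisons.

It is convenient to treat discounting as termination. Add a state $\bot$, and set $P(y\mid s,a)=\gamma T(y\mid s,a)$ for $y\in\mathcal S$ and $P(\bot\mid s,a)=1-\gamma$. Every function on $\mathcal S$ is extended by the value $0$ at $\bot$. A function is **$K$-valued** if it takes at most $K$ values on $\mathcal S$.

**Definition 2.1 (Certificates).** The residual of a function $v$ is
$$\rho_v(s,a)=v(s)-R(s,a)-\sum_y P(y\mid s,a)\,v(y).$$
Call $v$ a *lower certificate* if every state has an action with $\rho_v(s,a)\le 0$. Call it an *upper certificate* if $\rho_v\ge0$ everywhere.

The residual is affine in $v$. I use two standard consequences of the monotonicity of Bellman operators. Every upper certificate is at least $V^*$. If $v$ is a lower certificate and $\pi$ picks actions with $\rho_v\le0$, then $V^\pi\ge v$.

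### 2.2 State Abstraction

A $K$-state abstraction is a map $\phi$ from $\mathcal S$ to a set of at most $K$ abstract states. It has **error $\eta$** if $|V^*(s)-V^*(s')|\le\eta$ whenever $\phi(s)=\phi(s')$. The $Q^*$-irrelevance abstractions of Li, Walsh and Littman [2] have error $0$. Abel's type $\phi_{Q^*_\eta}$ has error $\eta$.

The following quantity measures the quality of an arbitrary abstraction. It is the lower value in game-based abstraction [3].

**Definition 2.2 (Guaranteed value).** $V_\phi$ is the fixed point of the monotone $\gamma$-contraction
$$(\mathcal B_\phi v)(s)=\min_{s':\,\phi(s')=\phi(s)}\ \max_a\Big[R(s',a)+\sum_yP(y\mid s',a)\,v(y)\Big].$$

The function $V_\phi$ is nonnegative, and it is the greatest lower certificate that is constant on abstract states. It is also the optimal value of the abstract MDP whose weighting sits on the minimizing states. It is therefore at least the optimal abstract value under the worst weighting. If $\phi$ has error $\eta$, then $\|\mathcal B_\phi V^*-V^*\|_\infty\le\eta$, and so
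$$V_\phi\ \ge\ V^*-\eta H. \tag{2.1}$$

Having a small abstraction places no restriction on the dynamics. Take any $T$, any $K$-valued $h$, and any $c(s,a)\ge0$ that vanishes for some action in each state. The reward $R=h-\gamma Th-c$ has optimal value $h$. Shifting and scaling this reward into $[0,1]$ keeps $V^*$ $K$-valued.

### 2.3 Prior Work

**Planning.** Value iteration and its variance-reduced forms [4] take time polynomial in $H$. Interior point methods depend only logarithmically on $H$, and take time $\tilde O(n^2|\mathcal A|+n^{2.5})$ [5]. Neither bound is near-linear for a sparse model with a long horizon.

**Bisimulation.** Partition refinement finds the coarsest model-preserving abstraction in near-linear time [6, 7]. It merges states only when their rewards and their transitions into every abstract state agree. It can merge nothing even when $V^*$ takes two values.

**Value-based aggregation.** The constructions of Abel [1, Chapter 3] and Ferrer-Mestres et al. [8] first solve the MDP. Adaptive aggregation [9, 10] regroups states during value iteration, and is the closest work in aim. It comes with convergence guarantees. I know of no earlier running-time bound for general MDPs in which the size of an unknown value-preserving abstraction replaces the horizon.

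**Games on graphs.** The closest work in method concerns games. Lemma 3.1 is the lifting procedure of Jurdziński [11] and Brim et al. [12]. The recursion in Lemma 3.3 is a numerical analogue of the universal trees behind the quasi-polynomial algorithms for parity games [13, 14, 15]. Gimbert and Horn [16] exploit the order of the values in stochastic games with few random vertices. The results below allow any number of random transitions.

## 3 A Universal Abstraction

Rounding values to a uniform grid makes an error at every step. The errors add up over the horizon, so the usual analysis needs about $H/\varepsilon$ grid points for a loss of $\varepsilon H$. The first main result replaces the uniform grid by a much sparser set.

**Theorem 3.1.** *Let $K\ge1$ and $\varepsilon,\zeta\in(0,\frac12]$. Put $L=\log_2\frac{KH}{\varepsilon\zeta}$ and $Z=(KL/\varepsilon)^{O(\log 2K)}$. A deterministic algorithm, given any MDP, runs in time $O(mZ)$ and returns a policy $\pi$ and an abstraction $\hat\phi$ with at most $Z$ states. For every state $s$ and every $K$-state abstraction $\phi$,*
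$$\min\{V^\pi(s),\,V_{\hat\phi}(s)\}\ \ge\ (1-\varepsilon)V_\phi(s)-\zeta .$$
*In particular, if some $K$-state abstraction has error $\eta$, then $V^\pi\ge(1-\varepsilon)V^*-\eta H-\zeta$.*

The policy acts on ground states. In Abel's terms, it is one $\hat\phi$-relative option for each abstract state. The comparison abstraction may be different for each start state.

For fixed $K$ and $\varepsilon$, the running time is $m\cdot\operatorname{polylog}(H/\zeta)$. For fixed $\varepsilon$ and $H/\zeta\le2^{\operatorname{polylog} m}$, it stays $m^{1+o(1)}$ as long as $K\le2^{o(\sqrt{\log m})}$.

### 3.1 Analysis

The proof has three steps. Certificates with values in a known list are easy to find. A certificate survives when its values are bent by a convex function. Finally, every set of $K$ values can be bent into one fixed list.

The first lemma is stated in the generality that Section 4 needs.

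**Lemma 3.1 (Lifting).** *Let $\Lambda$ be a sorted finite list. For $i=1,2$ and each state $y$, let $E_i(y,\cdot):\Lambda\to\mathbb R$ be nondecreasing and computable in constant time. For $f:\mathcal S\to\Lambda$, write $E_i[f](y)=E_i(y,f(y))$.*

*In time $O(m|\Lambda|)$ one can find the pointwise least $f$ for which both $E_i[f]$ are upper certificates, or report that no such $f$ exists. The same holds with "greatest" and "lower".*

*Proof.* Start with $f$ at the bottom of $\Lambda$. While some state $s$ has a negative residual, move $f(s)$ up one position. Report failure if this is impossible.

Let $f^\circ$ be any solution, and suppose $f\le f^\circ$. At a state where $f(s)=f^\circ(s)$, monotonicity gives $\rho_{E_i[f]}(s,a)\ge\rho_{E_i[f^\circ]}(s,a)\ge0$. Such a state is not moved, so $f\le f^\circ$ persists. Hence, if a solution exists, the procedure ends at the least one.

Store all residuals, the number of negative residuals at each state, and a list of the states to be moved. Moving $y$ affects only the residuals at $y$ and those of the pairs that lead to $y$. Each state moves at most $|\Lambda|$ times, which gives the time bound.

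For lower certificates, start at the top. Move a state down whenever, for some $i$, all of its residuals are positive. The same argument applies with the inequalities reversed. ∎

Below, $\psi$ is always piecewise linear on an interval containing all of its arguments, with $\psi(0)=0$.

**Lemma 3.2 (Bending).** *If $u$ is a lower certificate and $\psi$ is convex with slopes in $[0,1]$, then $\psi\circ u$ is a lower certificate.*

*Proof.* Fix $s$ and an action with $\rho_u(s,a)\le0$. Let $t\in[0,1]$ be a subgradient of $\psi$ at $u(s)$. Then
$$\sum_yP(y\mid s,a)\big[\psi(u(s))-\psi(u(y))\big]\le t\sum_yP(y\mid s,a)\big[u(s)-u(y)\big]\le tR(s,a)\le R(s,a).$$
The last step uses $R\ge0$. ∎

The lemma involves neither the horizon nor the sizes of the transition probabilities. It leaves room to perturb each gap between consecutive values by a small *relative* amount, so gaps can be stored as floating-point numbers.

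For integers $b\ge2$ and $U\ge1$, define
$$F(b,U)=\{\pm a2^j:\ a,j\in\mathbb Z,\ 0\le a\le b,\ 0\le j\le\log_2U\}.$$
This set has $O(b\log 2U)$ members. Every integer $x$ with $|x|\le U$ has an approximation $\tilde x\in F(b,U)$ with
$$|\tilde x-x|\le 2|x|/b. \tag{3.1}$$
To see this, take the least $j\ge0$ with $|x|\le b2^j$, and round $x$ toward zero to a multiple of $2^j$. If $j=0$ there is no error. Otherwise the error is below $2^j<2|x|/b$.

Adding up $K$ rounded gaps would produce exponentially many candidate values. The next lemma shows that logarithmically many summands suffice.

**Lemma 3.3.** *Let $J\ge2$ be an integer and let $F=F(4KJ,2U)$. Take $k\le K+1$ integers $0\le x_1<\dots<x_k\le U$. There are integers $\tilde x_1,\dots,\tilde x_k$, one of which is $0$, such that each is a sum of at most $\log_2k$ members of $F$ and*
$$\big|(\tilde x_{l+1}-\tilde x_l)-(x_{l+1}-x_l)\big|\le(x_{l+1}-x_l)/J\qquad\text{for all }l<k.$$

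*Proof.* Use induction on $k$. For $k=1$, take $\tilde x_1=0$.

For $k\ge2$, split the points at a largest gap, of length $d$, and apply the hypothesis to both parts. Leave the part with more points in place, breaking ties arbitrarily. Let $t$ be the integer translation of the other part that makes the gap between the parts exactly $d$.

After this translation, the points form an increasing sequence that contains both $0$ and $t$. Each of its gaps is at most twice the original gap. Thus
$$|t|\le2(x_k-x_1)\le\min\{2U,\,2Kd\}.$$
By (3.1), some $\tilde t\in F$ satisfies $|\tilde t-t|\le d/J$. Translate by $\tilde t$ instead of $t$. The middle gap now has the required accuracy, and the other gaps are unchanged.

The translated part has at most $k/2$ points. Each of them therefore uses at most $\log_2(k/2)+1=\log_2k$ summands. ∎

**Definition 3.1 (Universal ladder).** Set $\tau=\zeta/(3H)$, $J=\lceil3K/\varepsilon\rceil$ and $U=\lceil JH/\tau\rceil$. The *universal ladder* $\Lambda$ consists of the numbers $(\tau/J)x$, where $x\ge0$ is a sum of at most $2\log_2(K+1)$ members of $F(4KJ,2U)$.

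The ladder contains $0$, and $|\Lambda|\le\big(O(K^2L/\varepsilon)\big)^{2\log_2(K+1)}$.

**Lemma 3.4 (Universality).** *For every nonnegative $K$-valued lower certificate $u$, there is a $\Lambda$-valued lower certificate that is at least $(1-\varepsilon)u-\zeta$.*

*Proof.* First move $u$ onto a fine grid. The function $u_0=\tau\lfloor u/\tau\rfloor-\lceil H\rceil\tau$ satisfies
$$\rho_{u_0}\le\rho_u+\gamma\tau-(1-\gamma)\lceil H\rceil\tau\le\rho_u,$$
so it is a lower certificate. The zero function is one too, and the maximum of two lower certificates is a lower certificate. Hence $u_1=\max\{u_0,0\}$ is a $K$-valued lower certificate. Its values lie in $\tau\mathbb Z\cap[0,H]$, and $u_1\ge u-3H\tau=u-\zeta$.

List the values of $u_1$, together with $0$, as $0=\theta_0<\theta_1<\dots<\theta_k$, where $k\le K$. If $k=0$, we are done. Otherwise put $c_l=J-3(k-l)-1$ for $1\le l\le k$, so that $0<c_l<J$. Define integers in $[0,U]$ by
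$$x_0=0,\qquad x_l-x_{l-1}=c_l(\theta_l-\theta_{l-1})/\tau .$$
Apply Lemma 3.3 to these $k+1$ points. Set $\psi(\theta_l)=(\tau/J)(\tilde x_l-\tilde x_0)$, which belongs to $\Lambda$, and interpolate linearly.

The slope of $\psi$ on $[\theta_{l-1},\theta_l]$ lies between $(c_l-1)/J$ and $(c_l+1)/J$. Since $c_{l+1}=c_l+3$, these slopes increase. They all lie in $[1-3K/J,\,1]\subseteq[1-\varepsilon,1]$. By Lemma 3.2, $\psi\circ u_1$ is a lower certificate, and
$$\psi\circ u_1\ge(1-\varepsilon)u_1\ge(1-\varepsilon)u-\zeta .\qquad∎$$

*Proof of Theorem 3.1.* Build and sort $\Lambda$. Apply Lemma 3.1, with $E_i(y,\lambda)=\lambda$, to find the greatest $\Lambda$-valued lower certificate $v$. It exists because the zero function qualifies. Return $\hat\phi(s)=v(s)$, and a policy $\pi$ that picks actions with $\rho_v\le0$.

Both $V^\pi$ and $V_{\hat\phi}$ are at least $v$. For any $K$-state abstraction $\phi$, Lemma 3.4 applied to $u=V_\phi$ gives $v\ge(1-\varepsilon)V_\phi-\zeta$. The last claim follows from (2.1). ∎

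## 4 Recovering the Abstraction Exactly

Theorem 3.1 may use more than $K$ abstract states, and it becomes expensive when $\varepsilon$ is very small. The second main result removes both limitations.

**Theorem 4.1.** *Let $K\ge1$ and $\zeta\in(0,\frac12]$, and put $L=\log_2(H/\zeta)$. Suppose that $M$ has a $K$-state abstraction with error at most $\zeta/(200H)$. Given $M$, $K$ and $\zeta$, a deterministic algorithm finds a $K$-valued function $g$ with $\|g-V^*\|_\infty\le\zeta$ in time*
$$m\cdot(2K)^{O(K)}L^{K+1}.$$
*The level sets of $g$ form a $K$-state abstraction with error at most $2\zeta$.*

**Corollary 4.1.** *Suppose that all entries of $R$ and $P$ are multiples of $1/W$ for an integer $W\ge2$, and that $V^*$ is $K$-valued. The latter holds whenever $M$ has a $K$-state $Q^*$-irrelevance abstraction. Then the level sets of $V^*$, the coarsest $Q^*$-irrelevance abstraction, and an optimal policy can be computed exactly in time*
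$$m\cdot(2K\log_2 W)^{O(K)}+O(m\log m).$$

### 4.1 The Algorithm

The usual way to raise accuracy is to subtract the current estimate and solve for the remainder. Here that fails, because the remainder has more distinct values than $V^*$, and their number multiplies with every round.

I therefore maintain two functions. One is a certificate $v$, which may take any number of values. The other is a $K$-valued estimate $g$, which need not be a certificate. The slack of $v$ pays for the violations of $g$. The values of $g$ tell us where to look for the next estimate.

Throughout this section, set
$$\tau=\frac{\zeta}{200H},\qquad N=(K+1)^2,\qquad \mu=\frac1{200N}.$$

**Definition 4.1 (Good pair).** A pair $(v,g)$ is *$\delta$-good* if

1. $g$ is $K$-valued, with values in $\tau\mathbb Z$;
2. both $v$ and $(v+g)/2$ are upper certificates; and
3. $v\le V^*+\delta$ and $g\le V^*+\delta$.

Conditions 2 and 3 give $g\ge2V^*-v\ge V^*-\delta$, so $\|g-V^*\|_\infty\le\delta$. The constant pair $v=g=\tau\lceil H/\tau\rceil$ is $2H$-good. The algorithm starts there and halves $\delta$ in each round until $\delta\le\zeta$.

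Given a $\delta$-good pair, define
$$G=\{0\}\cup g(\mathcal S),\qquad D=G-G,\qquad F=\tau\cdot F\big(400KN,\lceil2H/\tau\rceil\big).$$
A **guess** is a sequence $\lambda_0=0,\lambda_1,\dots,\lambda_K$ in which each $\lambda_i$ with $i\ge1$ has the form
$$\lambda_i=\lambda_j+d+x,\qquad j<i,\quad d\in D,\quad x\in F.$$
There are at most $(K|D||F|)^K=\big(O(K^6L)\big)^K$ guesses.

**Algorithm 4.1 (One round).** Carry out steps 1–3 for every guess, and then step 4.

1. Let $\Lambda=\{\lambda_1,\dots,\lambda_K\}$. Sort the set $\tilde X=(\Lambda\cup\{0\})-G$, which contains $0$ and has at most $N$ points. Let $\psi(0)=0$, and let $\psi$ have slope $1-l/(32N)$ on the $l$-th interval between consecutive points of $\tilde X$, counting from $l=1$.
2. For $f:\mathcal S\to\Lambda$, define
$$z_f=g+\psi(f-g),\qquad v_f=(v+7z_f)/8 .$$
3. Use Lemma 3.1 to find the least $f$ for which both $v_f$ and $(v_f+f)/2$ are upper certificates. Call the guess *successful* if such an $f$ exists.
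4. Let $\underline v$ be the pointwise minimum of $v_f$ over the successful guesses. Return $(v_f,f)$ for any successful guess with $v_f\le\underline v+\delta/4$ and $f\le\underline v+\delta/4$.

Lemma 3.1 applies in step 3 because both functions are nondecreasing in $f(y)$ at each state $y$, and $\psi$ can be tabulated in advance. The algorithm runs $O(L)$ rounds, and each guess costs $O(mK+K^2\log 2K)$. This gives the running time in Theorem 4.1.

### 4.2 Analysis

I begin by replacing $V^*$ with a target on the grid. Let $\phi$ be the promised abstraction, and define
$$h(s)=\tau\Big\lceil\max_{s':\,\phi(s')=\phi(s)}V^*(s')/\tau\Big\rceil+2\lceil H\rceil\tau .$$
The first term lies between $V^*$ and $V^*+2\tau$, so its residuals are at least $-2\tau$. The second term raises every residual by at least $2\tau$. Hence $h$ is a positive $K$-valued upper certificate with values in $\tau\mathbb Z$. It satisfies
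$$V^*\le h\le V^*+6H\tau\le V^*+\zeta/32. \tag{4.1}$$
The algorithm does not know $h$. Put $\Theta=\{0\}\cup h(\mathcal S)$.

The first lemma shows that some guess reproduces every gap of $h-g$ to small relative error, however tiny the gap is.

**Lemma 4.1.** *There are a guess and a map $\theta\mapsto\tilde\theta$ on $\Theta$ with $\tilde0=0$ and $\Lambda=\{\tilde\theta:\theta\ne0\}$, for which the following holds. On $X=\Theta-G$, the rule*
$$\chi(\theta-a)=\tilde\theta-a\qquad(\theta\in\Theta,\ a\in G)$$
*defines an increasing bijection onto $\tilde X$. It satisfies $\chi(0)=0$, and its slopes between consecutive points lie in $[1-\mu,1+\mu]$.*

*Proof.* Give each pair in $\Theta$ the weight
$$\omega(\theta,\theta')=\min_{d\in D}|\theta-\theta'-d|.$$
This weight is symmetric because $D=-D$. It is at most $2H$ because $0\in D$. Take a minimum spanning tree of $\Theta$, rooted at $0$.

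For a vertex $\theta$ with parent $\theta'$, write $\theta-\theta'=d+x$ with $d\in D$ and $|x|=\omega(\theta,\theta')$. Then $x\in\tau\mathbb Z$. By (3.1), some $\tilde x\in F$ satisfies $|\tilde x-x|\le\mu|x|/K$. Set $\tilde\theta=\tilde\theta'+d+\tilde x$. Listing parents before children, and repeating the last entry if necessary, gives a guess.

Now take any $\theta,\theta'\in\Theta$. The tree path between them has at most $K$ edges. Each of these has weight at most $\omega(\theta,\theta')$, since otherwise exchanging it for the edge $\theta\theta'$ would give a lighter tree. Summing the rounding errors along the path gives, for all $a,a'\in G$,
$$\big|(\tilde\theta-\tilde\theta')-(\theta-\theta')\big|\le\mu\,\omega(\theta,\theta')\le\mu\,\big|(\theta-a)-(\theta'-a')\big|.$$
The second inequality holds because $a-a'\in D$.

When $\theta-a=\theta'-a'$, this shows that $\chi$ is well defined. Otherwise it gives the bound on slopes, which makes $\chi$ strictly increasing. The image of $\chi$ is $\tilde X$ by definition. ∎

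The next lemma is the counterpart of Lemma 3.2 for two functions.

**Lemma 4.2.** *Let $(v,g)$ be a good pair. Let $\Psi$ be concave and piecewise linear, with $\Psi(0)=0$ and slopes in $[\frac{15}{16},1]$. Then $z=g+\Psi(h-g)$ satisfies $\rho_z\ge-\rho_v/16$.*

*Proof.* Put $\Delta=h-g$ and fix $(s,a)$. Let $t\in[\frac{15}{16},1]$ be a supergradient of $\Psi$ at $\Delta(s)$. At $(s,a)$,
$$\rho_z-\rho_g=\sum_yP(y\mid s,a)\big[\Psi(\Delta(s))-\Psi(\Delta(y))\big]\ge t\sum_yP(y\mid s,a)\big[\Delta(s)-\Delta(y)\big]=t(\rho_h-\rho_g).$$
Thus $\rho_z\ge t\rho_h+(1-t)\rho_g$. We know that $\rho_h\ge0$. Condition 2 gives $\rho_g\ge-\rho_v$ and $\rho_v\ge0$. The claim follows because $0\le1-t\le\frac1{16}$. ∎

*Proof of Theorem 4.1.* It suffices to show that, when $\delta>\zeta$, one round turns a $\delta$-good pair into a $(\delta/2)$-good pair.

Take the guess from Lemma 4.1. Let $\Delta=h-g$, and consider the labeling
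$$f^\circ(s)=\widetilde{h(s)}=g(s)+\chi(\Delta(s)).$$

*(The guess is successful.)* Write $z=z_{f^\circ}$ and $z'=(7z+8f^\circ)/15$. Both have the form $g+\Psi(\Delta)$, where $\Psi$ is linear between consecutive points of $X$ and $\Psi(0)=0$. On the $l$-th interval, the slope of $\Psi$ is
$$\Big(1-\frac{cl}{N}\Big)\kappa_l .$$
Here $\kappa_l\in[1-\mu,1+\mu]$ is the slope of $\chi$, and $c=\frac1{32}$ for $z$ while $c=\frac7{480}$ for $z'$.

In both cases $c/N>2\mu$. The slopes therefore decrease with $l$ and are at most $1$. They are at least $1-\frac1{32}-\mu\ge\frac{15}{16}$. Lemma 4.2 gives $\rho_z,\rho_{z'}\ge-\rho_v/16$. Since
$$v_{f^\circ}=\frac{v+7z}{8}\qquad\text{and}\qquad\frac{v_{f^\circ}+f^\circ}{2}=\frac{v+15z'}{16},$$
both of these functions have nonnegative residuals. So the guess is successful, and its least labeling $f$ satisfies $f\le f^\circ$ and $v_f\le v_{f^\circ}$.

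*(The guess is accurate.)* By (4.1) and $\|g-V^*\|_\infty\le\delta$, we have $-\delta\le\Delta\le2\delta$. The slope bounds give
$$z-h=\Psi(\Delta)-\Delta\le\tfrac1{16}\max\{-\Delta,0\}\le\frac\delta{16},\qquad f^\circ-h=\chi(\Delta)-\Delta\le2\mu\delta .$$
Also $h\le V^*+\delta/32$. Therefore
$$v_f\le V^*+\frac\delta8+\frac78\cdot\frac{3\delta}{32}\le V^*+\frac\delta4,\qquad f\le V^*+\frac\delta4. \tag{4.2}$$

*(The selection is sound.)* Every successful guess yields an upper certificate, so $\underline v\ge V^*$. By (4.2), the guess above passes the test in step 4, and $\underline v\le V^*+\delta/4$. Any pair that passes the test thus satisfies $v_f\le V^*+\delta/2$ and $f\le V^*+\delta/2$. Conditions 1 and 2 hold by construction. The returned pair is $(\delta/2)$-good. ∎

*Proof of Corollary 4.1.* Choose one state in each level set of $V^*$, together with an optimal action. The vector $\theta$ of distinct values solves $(I-\bar P)\theta=\bar R$. Here $\bar R$ holds the chosen rewards, and $\bar P$ holds the probabilities, under $P$, of entering each level set.

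The rows of $\bar P$ sum to $\gamma<1$. So $W(I-\bar P)$ is a nonsingular integer matrix whose rows have $\ell_1$ norm at most $2W$. Its determinant has absolute value at most $(2W)^K$. By Cramer's rule, all values of $V^*$ and $Q^*$ share a denominator of at most $W(2W)^K$. Distinct values thus differ by at least $\sigma=(2W)^{-K-1}$.

Run Theorem 4.1 with $\zeta=\sigma/5$. Since $1-\gamma\ge1/W$, we have $L=O(K\log W)$. One backup of $g$ estimates $Q^*$ to within $\zeta$. Estimates of equal values differ by at most $2\zeta$, and estimates of unequal values differ by at least $3\zeta$. Sorting the estimates therefore determines all equalities and inequalities among the true values. This yields both partitions and all optimal actions. ∎

## 5 Extensions

### 5.1 Games and Uncertain Models

Consider a backup of the form
$$(\mathcal Bv)(s)=\max_a\min_b\Big[R(s,a,b)+\sum_yP(y\mid s,a,b)\,v(y)\Big],$$
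with rewards in $[0,1]$, termination probability $1-\gamma$, and extrema that are attained. Call $v$ a lower certificate if $v\le\mathcal Bv$. This covers robust MDPs, where $b$ selects a transition model. It also covers Shapley's zero-sum stochastic games [17], where $a$ and $b$ are mixed actions.

**Corollary 5.1.** *Let $\Lambda$ be the universal ladder. For any such backup, $O(n^2|\Lambda|)$ single-state backups suffice to find a lower certificate $v$ with $v\ge(1-\varepsilon)u-\zeta$ for every nonnegative $K$-valued lower certificate $u$.*

*Proof.* The proofs of Lemmas 3.2 and 3.4 fix a witnessing action and then treat a single residual inequality. Apply them to each response $b$ in turn. The descent in Lemma 3.1 uses only monotonicity. It makes at most $n|\Lambda|$ moves, and each move is found with at most $n$ backups. ∎

With $K=n$, one may take $u$ to be the value of the game. This approximates every discounted zero-sum stochastic game in quasi-polynomial time, even when the discount factor is written in binary. I record that special case as a by-product and claim no priority for it.

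### 5.2 Learning the Model

Values are known to be stable under small relative changes to the transition probabilities, with a constant that depends on $n$ and not on $H$ [18]. Bending replaces $n$ by $K$.

**Corollary 5.2.** *Suppose the rewards are known, every nonzero entry of $T$ is at least $p$, and transitions can be sampled at any state-action pair. Then*
$$O\Big(\frac{K^2}{\varepsilon^2p}\log\frac{2m}{\alpha}\Big)$$
*samples per pair suffice to find a policy that, with probability at least $1-\alpha$, satisfies $V^\pi\ge(1-\varepsilon)^2V_\phi-\zeta$ for every $K$-state abstraction $\phi$.*

*Proof.* Let $\nu=\varepsilon/(4K)$ and $q=(1+\nu)/(1-\nu)$. By the Chernoff bound, with probability at least $1-\alpha$ the empirical model satisfies $|\hat T-T|\le\nu T$ entrywise.

At each pair, let the adversary choose any distribution $T'$ with $|\hat T-T'|\le\nu T'$. The true model is one such choice. Every choice gives a kernel $P'$ with $P/q\le P'\le qP$.

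Fix $\phi$ and let $u=V_\phi$. List its values, together with $0$, as $0=\theta_0<\dots<\theta_k$. Let $\psi$ have slope $q^{2(l-k)-1}$ on $[\theta_{l-1},\theta_l]$.

At a state with $u(s)=\theta_l$, put $t=q^{2(l-k)}\le1$. The slopes of $\psi$ are at most $t/q$ below $\theta_l$ and at least $tq$ above it. Hence, for every $y$,
$$P'(y\mid s,a)\big[\psi(u(s))-\psi(u(y))\big]\le t\,P(y\mid s,a)\big[u(s)-u(y)\big].$$
Sum over $y$ at an action with $\rho_u(s,a)\le0$. This shows that $\psi\circ u$ is a $K$-valued lower certificate for the robust backup. It is at least $q^{-2K}u\ge(1-\varepsilon)u$.

Corollary 5.1 now gives a robust lower certificate $v\ge(1-\varepsilon)^2V_\phi-\zeta$, and this $v$ does not depend on $\phi$. The true model is among the adversary's choices, so the witnessing policy has $V^\pi\ge v$. ∎

## 6 Conclusion

Value-based abstraction is not circular. An abstraction that exists only implicitly, in the level sets of an unknown value function, can be found at a cost close to that of reading the model (D1). Using it removes the polynomial dependence on the horizon from planning (D2). The resulting policy is near-optimal, and it is optimal when the abstraction is exact (D3).

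### 6.1 The Road Ahead

I have not obtained a polynomial dependence on $K$. The overhead is quasi-polynomial in Theorem 3.1 and exponential in Theorem 4.1, so both results improve on general-purpose solvers only when $K$ is small. Universal trees are known to need quasi-polynomial size [15], which suggests that a polynomial bound will require more than a fixed ladder. Section 4 uses one resource that games lack: the upper certificates of an MDP form a convex set. Whether this convexity yields time $\tilde O(m\cdot\operatorname{poly}(K))$ is the main question left open here.
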